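# UNIQUENESS AND LIPSCHITZ STABILITY IN ANALYTIC PHASE RETRIEVAL BASED ON TAKENAKA–MALMQUIST INTENSITY MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of a function $f$ in the Hardy space $H^2(\mathbb D)$ from the $n$-intensity measurements $|\langle f,B_{a_1\cdots a_n}\rangle|$, where $B_{a_1\cdots a_n}$ is a Takenaka–Malmquist function whose nodes are distinct points of a prescribed set $A$. Three problems are solved. First, we determine exactly when a sample $f(a)\neq0$ and all the intensities on three nodes $a,z,b$ determine $f(z)$. Second, we characterize the sets $A$ on which the intensities of order at most two, or at most three, determine every $f$ up to a unimodular constant. For order three the condition is that $A$ is not a Blaschke set and lies on no hyperbolic geodesic. Third, we measure the discrepancy of the data by the supremum, over all finite Takenaka–Malmquist systems with nodes in $A$, of the $\ell^2$-distance between the intensities. In this metric, recovery up to a unimodular constant is Lipschitz stable on the whole of $H^2(\mathbb D)$ if and only if $A$ violates the Blaschke condition near every boundary point. The Lipschitz constant is then at most $1000$.

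**Key words** phase retrieval; Hardy space of the unit disc; Takenaka–Malmquist system; Blaschke condition; Lipschitz stability

**2020 MR Subject Classification** 30H10; 42C15; 94A12

## 1 Introduction

Many detectors record the sizes of the coefficients of a signal and lose their arguments. Phase retrieval asks whether the signal is still determined, and how errors in the data affect it. We consider these questions for rational orthogonal expansions in the Hardy space $H^2=H^2(\mathbb D)$. Write $\mathbb T=\partial\mathbb D$ and, for $a\in\mathbb D$,

$$k_a(w)=\frac1{1-\bar aw},\qquad e_a=\sqrt{1-|a|^2}\,k_a,\qquad \phi_a(w)=\frac{w-a}{1-\bar aw}. \tag{1.1}$$

A *tuple* $\mathbf a=(a_1,\dots,a_n)$ will always consist of distinct points of $\mathbb D$, called nodes. It generates the Blaschke product $\phi_{\mathbf a}=\phi_{a_1}\cdots\phi_{a_n}$ and the Takenaka–Malmquist (TM) system

$$B_{a_1\cdots a_j}=e_{a_j}\phi_{a_1}\cdots\phi_{a_{j-1}},\qquad 1\le j\le n, \tag{1.2}$$

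which is an orthonormal basis of the span of $k_{a_1},\dots,k_{a_n}$. The number $|\langle f,B_{a_1\cdots a_n}\rangle|$ is an *$n$-intensity measurement*, or an intensity of order $n$. We call $A\subset\mathbb D$ a *Blaschke set* if $\sum_{a\in A}(1-|a|)<\infty$. A *geodesic* is the image of $(-1,1)$ under an automorphism of $\mathbb D$. Standard facts on Hardy spaces can be found in [9].

The 1-intensities amount to values of $|f|$. Uniqueness theorems for such data on pairs of circles or segments are proved in [5, 10, 14, 15]. Intensities of higher order were used by Li and Zhou [11] to recover projections of $f$. The closest work to ours is that of Qu, Qian, Deng, Li and Zhou [16]. Their Forward-Backward (FB) algorithm [16, Lemma 3.2] recovers $f(z)$ from a sample $f(a)\ne0$ and intensities of order at most three. It needs an auxiliary node $b$, sufficiently close to $z$ and subject to non-degeneracy conditions that depend on $f$. Prescribed node sets and noisy data are not treated there.

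For noisy data there is a general obstruction: no frame or continuous frame of an infinite-dimensional Hilbert space gives Lipschitz stable phase retrieval [1, 3]. Infinite-dimensional Lipschitz estimates are known for specially constructed subspaces of function spaces [4, 8] and for certain operator measurements [13]. We know of no earlier estimate of this kind for TM intensities.

Problem I, treated in Section 2, is the pointwise problem of [16]. Using all the intensities on $a,z,b$, we list exactly the cases in which $f(z)$ is not determined. The node $b$ need not be close to $z$. It only has to avoid one geodesic and one Blaschke set depending on $f$.

Problem II, treated in Section 3, is to find the sets $A$, fixed in advance, whose intensities determine every $f\in H^2$ up to a unimodular constant. We give a necessary and sufficient condition for each maximal order $k\ge2$. No sample value is assumed.

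Problem III, treated in Section 4, is stability, and it is the main part of the paper. Put

$$I_{\mathbf a}f=\big(|\langle f,B_{a_1\cdots a_j}\rangle|\big)_{j=1}^n,\qquad D_A(f,g)=\sup_{\mathbf a\text{ in }A}\|I_{\mathbf a}f-I_{\mathbf a}g\|_{\ell^2},\qquad d(f,g)=\min_{|c|=1}\|f-cg\|.$$

We prove that

$$\frac1{1000}\,d(f,g)\le D_A(f,g)\le d(f,g)\qquad\text{for all }f,g\in H^2, \tag{1.3}$$

provided that

$$\sum_{a\in A,\ |a-\zeta|<\delta}(1-|a|)=\infty\qquad\text{for all }\zeta\in\mathbb T,\ \delta>0. \tag{1.4}$$

If (1.4) fails, the lower bound fails for every positive constant. Section 5 gives examples that separate the conditions.

Several ideas are borrowed. The triple product in Section 2 is a form of Bargmann's invariant [2]. The ambiguity caused by reflection in a line is classical; see [10]. The seminorms in Section 4 are distinguishability norms in the sense of [12], and reductions to orthogonal pairs appear in [8]. Lemma 4.2 is a TM version of the theorem that a matrix of trace zero has zero diagonal in some orthonormal basis [7]. That theorem was used to distinguish pure quantum states by local measurements in [6, 17].

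## 2 Problem I: Pointwise Recovery Based on Three Nodes

For a finite set $S\subset\mathbb D$, let $P_S$ be the orthogonal projection onto the span of $\{k_x:x\in S\}$. Its kernel consists of the functions vanishing on $S$, and

$$|\langle f,B_{a_1\cdots a_n}\rangle|^2=\|P_{\{a_1,\dots,a_n\}}f\|^2-\|P_{\{a_1,\dots,a_{n-1}\}}f\|^2 .$$

We say that $f$ and $g$ are *$k$-equivalent on $A$* if they have the same intensities of order at most $k$ with nodes in $A$. This means that $\|P_Sf\|=\|P_Sg\|$ for all $S\subset A$ with at most $k$ points. Define

$$W_f(x,y)=(1-x\bar y)f(x)\overline{f(y)},\qquad \Delta(a,b,c)=\operatorname{Im}\big[(1-a\bar b)(1-b\bar c)(1-c\bar a)\big].$$

For distinct $a,b,c$, the identity

$$1-\phi_c(a)\overline{\phi_c(b)}=\frac{(1-|c|^2)(1-a\bar b)}{(1-a\bar c)(1-c\bar b)} \tag{2.1}$$

gives

$$\operatorname{Im}\frac1{\phi_c(a)\overline{\phi_c(b)}}=\frac{(1-|c|^2)\,\Delta(a,b,c)}{|a-c|^2|b-c|^2}. \tag{2.2}$$

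Thus $\Delta(a,b,c)=0$ exactly when $\phi_c(a)$ and $\phi_c(b)$ lie on one diameter, that is, when $a,b,c$ lie on one geodesic.

**Lemma 2.1** *Let $f,g\in H^2$ and $W=W_f-W_g$.*

(i) *$f$ and $g$ are 2-equivalent on $A$ if and only if $\operatorname{Re}W=0$ on $A\times A$.*

(ii) *They are 3-equivalent on $A$ if and only if, in addition,*

$$W(a,b)+W(b,c)+W(c,a)=0 \tag{2.3}$$

*for all $a,b,c\in A$ that do not lie on one geodesic.*

**Proof** Let $\phi_S=\prod_{x\in S}\phi_x$. For $x\in S$, the function $\phi_S(w)/(w-x)$ is a multiple of a TM function with nodes in $S$. Interpolation on $S$ therefore gives

$$P_Sf(w)=\sum_{x\in S}\frac{f(x)}{\phi_S'(x)}\,\frac{\phi_S(w)}{w-x}.$$

The inner product of $\phi_S/(w-x)$ and $\phi_S/(w-y)$ is $1/(1-x\bar y)$. Hence

$$\|P_Sf\|^2-\|P_Sg\|^2=\sum_{x,y\in S}m_S(x,y)W(x,y),\qquad m_S(x,y)=\frac1{\phi_S'(x)\overline{\phi_S'(y)}(1-x\bar y)^2}. \tag{2.4}$$

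For $x\neq y$ we have $\phi_y(x)\overline{\phi_x(y)}=-|x-y|^2/(1-x\bar y)^2$, so

$$m_S(x,y)=-\frac{(1-|x|^2)(1-|y|^2)}{|x-y|^2}\prod_{c\in S\setminus\{x,y\}}\frac1{\phi_c(x)\overline{\phi_c(y)}}.$$

Both $m_S$ and $W$ are conjugated when $x$ and $y$ are interchanged.

For $S=\{x\}$, the sum in (2.4) vanishes exactly when $W(x,x)=0$. Given this for all $x \in A$, it vanishes for $S=\{x,y\}$ exactly when $\operatorname{Re}W(x,y)=0$, since $m_S(x,y)$ is then real and non-zero. This proves (i).

If $\operatorname{Re}W=0$ and $S=\{a,b,c\}$, then by (2.2) and the cyclic symmetry of $\Delta$ the sum equals

$$\frac{2(1-|a|^2)(1-|b|^2)(1-|c|^2)}{|a-b|^2|b-c|^2|c-a|^2}\,\Delta(a,b,c)\,\operatorname{Im}\big[W(a,b)+W(b,c)+W(c,a)\big].$$

This proves (ii). □

Suppose that $f$ and $g$ are 2-equivalent on $A$. Then $W$ is antisymmetric on $A\times A$. On $A'=\{x\in A:f(x)\neq0\}$ the quotient $u=g/f$ is unimodular, and

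$$W(x,y)=\big(1-u(x)\overline{u(y)}\big)W_f(x,y),\qquad x,y\in A'. \tag{2.5}$$

If $x$ or $y$ belongs to $A\setminus A'$, then $W(x,y)=0$.

**Lemma 2.2** *In this situation the following hold.*

(i) *If $x,y\in A'$ and $u(x)\ne u(y)$, then $W_g(x,y)=\overline{W_f(x,y)}\notin\mathbb R$.*

(ii) *Three points of $A'$ at which $u$ takes three different values lie on one geodesic.*

**Proof** In (i), the numbers $W_f(x,y)$ and $W_g(x,y)$ are different, but have the same modulus and the same real part. For (ii), the product

$$W_f(a,b)W_f(b,c)W_f(c,a)=(1-a\bar b)(1-b\bar c)(1-c\bar a)\,|f(a)f(b)f(c)|^2 \tag{2.6}$$

does not change when $f$ is replaced by $g$. By (i), this replacement also conjugates it. So it is real, and $\Delta(a,b,c)=0$. □

**Theorem 2.3** *Let $a,z,b\in\mathbb D$ be distinct, and let $f\in H^2$ with $f(a)\neq0$. There is a function $g\in H^2$, 3-equivalent to $f$ on $\{a,z,b\}$, with $g(a)=f(a)$ and $g(z)\neq f(z)$, if and only if $W_f(z,a)\notin\mathbb R$ and one of the following holds:*

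(1) *$b$ lies on the geodesic through $a$ and $z$;*

(2) $(1-\bar zb)f(b)=(1-\bar za)f(a)$;

(3) $(1-\bar ab)f(b)=(1-\bar az)f(z)$.

*In particular, $f(a)$ and the intensities on $\{a,z,b\}$ determine $f(z)$ for every $b$ outside the union of that geodesic and a Blaschke set depending on $f,a,z$.*

**Proof** Suppose that $g$ exists. Then $f(z)\neq0$ and $u(z)\neq1=u(a)$, so $W_f(z,a)\notin\mathbb R$ by Lemma 2.2. Assume that (1) fails. By (2.3) and (2.5),

$$0\neq W(z,a)=W(z,b)+W(b,a). \tag{2.7}$$

Thus $f(b)\neq0$, and Lemma 2.2 gives $u(b)\in\{1,u(z)\}$. If $u(b)=1$, then (2.5) turns (2.7) into $W_f(z,a)=W_f(z,b)$, which is (2). If $u(b)=u(z)$, it turns (2.7) into $W_f(z,a)=W_f(b,a)$, which is (3).

Conversely, let $W_f(z,a)\notin\mathbb R$. We take for $g$ a polynomial equal to $uf$ at the three nodes, where

$$u(a)=1,\qquad u(z)=\overline{W_f(z,a)}\big/W_f(z,a)\neq1,$$

and the unimodular number $u(b)$ is still to be chosen. Then $W(z,a)$ is purely imaginary.

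In case (2), take $u(b)=1$, so that $W(b,a)=0$ and $W(z,b)=W(z,a)$. In case (3), take $u(b)=u(z)$, so that $W(z,b)=0$ and $W(b,a)=W(z,a)$. In both cases Lemma 2.1 gives 3-equivalence.

In case (1), only $\operatorname{Re}W=0$ has to be checked. If $f(b)=0$, any $u(b)$ will do. Otherwise take $u(b)=\overline{W_f(b,a)}/W_f(b,a)$. Then $W_g=\overline{W_f}$ at $(a,z)$ and at $(b,a)$. The product (2.6) for $a,z,b$ is real and is the same for $f$ and $g$. Hence $W_g=\overline{W_f}$ at $(z,b)$ too.

Finally, each of (2) and (3) says that a certain $H^2$ function vanishes at $b$. That function vanishes identically only if $f$ is a multiple of $k_z$ or of $k_a$, respectively, and then $W_f(z,a)$ is real. Otherwise its zeros form a Blaschke set. □

**Remark 2.4** The data in Theorem 2.3 are equivalent to those of the FB algorithm together with the one further intensity $|\langle f,B_{zb}\rangle|$. The real parts and moduli of $W_f(z,a)$ and $W_f(b,a)$ leave at most four candidates for $(f(z),f(b))$. One tests them against $|\langle f,B_{zb}\rangle|$ and $|\langle f,B_{azb}\rangle|$. Case (1) is not excluded in the statement of [16, Lemma 3.2], but it has to be, however close $b$ is to $z$.

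The dependence of $b$ on $f$ cannot be removed by adding finitely many fixed nodes.

**Proposition 2.5** *Let $A$ be a Blaschke set and $z\in A$. There are $f_+,f_-\in H^2$ with the same intensities of all orders on $A$ and the same non-zero values on $A\setminus\{z\}$, such that $f_+(z)\neq f_-(z)$.*

**Proof** Let $\beta$ be the Blaschke product with zero set $A\setminus\{z\}$. Put $h=k_z\beta/\beta(z)$ and $f_\pm=k_z\pm ih$. For finite $S\subset A$,

$$\|P_Sf_+\|^2-\|P_Sf_-\|^2=4\operatorname{Re}\langle iP_Sh,k_z\rangle .$$

If $z\notin S$, then $P_Sh=0$. If $z\in S$, the right side is $4\operatorname{Re}(ih(z))=0$, since $h(z)=k_z(z)>0$. □

## 3 Problem II: Phase Retrieval Based on a Prescribed Set of Nodes

**Theorem 3.1** *Let $A\subset\mathbb D$.*

(i) *The intensities of order at most two on $A$ determine every $f\in H^2$ up to a unimodular constant if and only if $A\setminus\gamma$ is non-Blaschke for every geodesic $\gamma$.*

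(ii) *The intensities of order at most three on $A$ do so if and only if $A$ is non-Blaschke and is not contained in a geodesic. If this condition fails, the intensities of all orders together do not suffice.*

**Proof** We begin with sufficiency. In both cases $A$ is non-Blaschke. Suppose that $f$ and $g$ are 2-equivalent on $A$ and $d(f,g)>0$. Then $f\not\equiv0$, for otherwise $g$ would vanish on $A$ and hence identically. So $A\setminus A'$ is a Blaschke set and $A'$ is not.

Each level set of $u$ on $A'$ lies in the zero set of a non-zero function $g-cf$, and is therefore a Blaschke set. It follows that $u$ takes infinitely many values. Choose $a,b,c\in A'$ with different values of $u$. By Lemma 2.2 they lie on a geodesic $\gamma$. For any $x\in A'$, the value $u(x)$ differs from at least two of $u(a),u(b),u(c)$. Since two points determine a geodesic, Lemma 2.2 gives $x\in\gamma$. Thus $A\setminus\gamma\subset A\setminus A'$ is a Blaschke set, contrary to the condition in (i).

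Suppose further that $f$ and $g$ are 3-equivalent and that some $x\in A$ is not on $\gamma$. Then $x\notin A'$, so $W(b,x)=W(x,a)=0$. Applying (2.3) to $a,b,x$ gives $W(a,b)=0$. This contradicts (2.5), and proves sufficiency in (ii).

We turn to necessity. If $A$ is a Blaschke set, all intensities on $A$ of its Blaschke product are zero, as are those of the zero function.

For an automorphism $\psi$ of $\mathbb D$, the operator $Uf=(f\circ\psi)\sqrt{\psi'}$ is unitary. It maps the functions vanishing on $\psi(S)$ onto those vanishing on $S$, so $\|P_SUf\|=\|P_{\psi(S)}f\|$. Automorphisms also preserve Blaschke sets. In the remaining cases we may therefore take $\gamma=(-1,1)$.

If $A\subset\gamma$, the TM functions have real Taylor coefficients. Then $1+iw$ and $1-iw$ have the same intensities of all orders. If $A\setminus\gamma$ is a Blaschke set with Blaschke product $\beta$, put

$$f(w)=\beta(w)\overline{\beta(\bar w)}\,(1+iw),\qquad g(w)=\beta(w)\overline{\beta(\bar w)}\,(1-iw).$$

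Both functions vanish on $A\setminus\gamma$, and $g=\bar f$ on $\gamma$. Hence $W_g=\overline{W_f}$ on $A\times A$. By Lemma 2.1 the functions are 2-equivalent on $A$, although $d(f,g)>0$. □

## 4 Problem III: Stable Phase Retrieval Based on TM Systems of Arbitrary Length

**Theorem 4.1** *Let $A\subset\mathbb D$ be non-empty.*

(i) *If $A$ satisfies (1.4), then (1.3) holds.*

(ii) *If $A$ does not satisfy (1.4), there are unit vectors $f_n,g_n\in H^2$ with $D_A(f_n,g_n)\to0$ and $d(f_n,g_n)^2\to2-4/\sqrt5>0$.*

We need some notation. Let $u\otimes v$ be the operator $h\mapsto\langle h,v\rangle u$, and let $\|\cdot\|_1$ be the trace norm. For an operator $X$ of finite rank and a tuple $\mathbf a$, write $B_j=B_{a_1\cdots a_j}$ and

$$|X|_{\mathbf a}=\sum_j|\langle XB_j,B_j\rangle|\le\|X\|_1 .$$

For $X=f\otimes f-g\otimes g$, the $j$-th term is $\big||\langle f,B_j\rangle|^2-|\langle g,B_j\rangle|^2\big|$. Consequently

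$$\|I_{\mathbf a}f-I_{\mathbf a}g\|_{\ell^2}^2\le|f\otimes f-g\otimes g|_{\mathbf a}\le(\|f\|+\|g\|)\,\|I_{\mathbf a}f-I_{\mathbf a}g\|_{\ell^2}. \tag{4.1}$$

A *Schur function* is an analytic function $s$ on $\mathbb D$ with $|s|\le1$. Let $T_s$ be multiplication by $s$, and put $X_s=T_s^*XT_s$. We use three elementary facts.

(a) If Schur functions $s_n$ tend to $s$ pointwise, then $T_{s_n}^*f\to T_s^*f$ in norm for every $f$, and so $\|X_{s_n}-X_s\|_1\to0$. Indeed, the operators are contractions, $T_s^*k_a=\overline{s(a)}k_a$, and the kernels span a dense subspace.

(b) Since $I-T_{\phi_{\mathbf a}}T_{\phi_{\mathbf a}}^*$ is the projection onto the span of the $B_j$,

$$\operatorname{tr}X-\operatorname{tr}X_{\phi_{\mathbf a}}=\sum_j\langle XB_j,B_j\rangle .$$

(c) If $\mathbf a$ and $\mathbf b$ have no common node, their concatenation satisfies $|X|_{\mathbf{ab}}=|X|_{\mathbf a}+|X_{\phi_{\mathbf a}}|_{\mathbf b}$.

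In the next three lemmas we assume (1.4). Put $A_r=\{a\in A:|a|>r\}$ and

$$N_r(X)=\sup_{\mathbf a\text{ in }A_r}|X|_{\mathbf a},\qquad N(X)=\lim_{r\uparrow1}N_r(X).$$

The limit is decreasing, and $N$ is a seminorm bounded by the trace norm.

**Lemma 4.2** *Let $Z$ be self-adjoint and of finite rank. There are tuples $\mathbf a^{(n)}$ in $A_{1-1/n}$ such that $\phi_{\mathbf a^{(n)}}\to0$ pointwise and*

$$|Z|_{\mathbf a^{(n)}}\le|\operatorname{tr}Z|+3/n .$$

**Proof** Fix $n$. Let $Z'$ be the compression of $Z$ to the polynomials of degree at most $m$, where $m$ is so large that $\|Z-Z'\|_1\le1/n$. Then $Z^0=Z'-(\operatorname{tr}Z')\,1\otimes1$ has trace zero, and $\|Z-Z^0\|_1\le|\operatorname{tr}Z|+2/n$. For the stated inequality it suffices to achieve $|Z^0|_{\mathbf a}\le1/n$.

Let $\mathcal K$ be the set of self-adjoint operators $Y=\sum_{p,q=0}^mY_{pq}\,w^p\otimes w^q$ with $\|Y\|_1\le\|Z^0\|_1$. It is invariant under $Y\mapsto Y_s$, because $T_s^*$ is a contraction that does not raise the degree of a polynomial. The real-valued functions

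$$Q_Y(a)=\sum_{p,q}Y_{pq}\,a^p\bar a^q,\qquad Y\in\mathcal K,$$

have a common Lipschitz constant $L$ on $\overline{\mathbb D}$. Also $\langle Ye_a,e_a\rangle=(1-|a|^2)Q_Y(a)$. The mean of $Q_Y$ on $\mathbb T$ is $\operatorname{tr}Y$, so $Q_Y$ takes this value somewhere on $\mathbb T$.

Choose $0<\delta<1/n$ with $2L\delta(n+1)\le1/n$. Cover $\mathbb T$ by finitely many open discs of diameter $\delta$ with centres on $\mathbb T$. By (1.4), we can fix in each disc a non-Blaschke sequence of distinct points of $A$, which we call its list. All listed points lie in $A_{1-1/n}$.

We select the nodes one at a time. Given $a_1,\dots,a_j$, put

$$Z^j=(Z^0)_{\phi_{a_1}\cdots\phi_{a_j}}\in\mathcal K,\qquad t_j=\operatorname{tr}Z^j.$$

Take $\zeta\in\mathbb T$ with $Q_{Z^j}(\zeta)=t_j$, and a disc of the cover containing $\zeta$. Let $a_{j+1}$ be the first point of its list that has not yet been used. Write $\lambda_{j+1}=1-|a_{j+1}|^2$. For some $\eta_j$ with $|\eta_j|\le L\delta$, we have

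$$\langle Z^0B_{j+1},B_{j+1}\rangle=\lambda_{j+1}(t_j+\eta_j),\qquad t_{j+1}=(1-\lambda_{j+1})t_j-\lambda_{j+1}\eta_j ,$$

where the second equality follows from (b). Since $t_0=0$, induction gives $|t_j|\le L\delta$. Hence $|\langle Z^0B_j,B_j\rangle|\le2L\delta\lambda_j$ for all $j$.

If the selection is continued indefinitely, some list is chosen infinitely often, and all its points are eventually used. Therefore $\sum\lambda_j=\infty$. We stop when the partial sum first reaches $n$, and call the resulting tuple $\mathbf a^{(n)}$. Then $|Z^0|_{\mathbf a^{(n)}}\le2L\delta(n+1)\le1/n$. Finally, (2.1) gives

$$|\phi_{\mathbf a^{(n)}}(w)|^2\le\prod_j\Big(1-\tfrac14\lambda_j(1-|w|^2)\Big)\le e^{-n(1-|w|^2)/4}. \qquad\square$$

By (a) and (b), the tuples of Lemma 4.2 satisfy

$$|\operatorname{tr}Y|\le\liminf_n|Y|_{\mathbf a^{(n)}}\le\limsup_n|Y|_{\mathbf a^{(n)}}\le N(Y) \tag{4.2}$$

for every $Y$ of finite rank. The next lemma lets us use Schur functions whose zeros are not in $A$.

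**Lemma 4.3** *For $X$ of finite rank and all Schur functions $s,\sigma$,*

$$N(X+X_s)\le4N(X),\qquad N(T_\sigma^*XT_s)\le16N(X).$$

**Proof** Let $\mathcal C$ be the class of Schur functions that, for every $r<1$, are locally uniform limits of functions $c\phi_{\mathbf a}$ with $|c|=1$ and $\mathbf a$ in $A_r$. This class is closed under locally uniform limits. It is also closed under products, since the nodes for the second factor can be taken of larger modulus than all those for the first.

Let $\zeta\in\mathbb T$ and $t,\delta>0$. By (1.4) there are distinct $a_j\in A$ with $|a_j-\zeta|<\delta$ and $t\le\sum(1-|a_j|)<t+\delta$. As $\delta\to0$, we have uniformly on compact sets

$$\frac{|a_j|}{a_j}\,\frac{a_j-w}{1-\bar a_jw}=1-(1-|a_j|)\frac{a_j+|a_j|w}{a_j(1-\bar a_jw)}=\exp\Big(-(1-|a_j|)\Big[\frac{\zeta+w}{\zeta-w}+O(\delta)\Big]\Big).$$

Thus $\exp\big(-t\frac{\zeta+w}{\zeta-w}\big)\in\mathcal C$. By the Herglotz theorem, every zero-free Schur function has the form

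$$p(w)=c\exp\Big(-\int_{\mathbb T}\frac{\zeta+w}{\zeta-w}\,d\mu(\zeta)\Big),\qquad |c|=1,$$

with a finite measure $\mu\geq 0$. Approximating $\mu$ weakly by finitely supported positive measures, we obtain $p\in\mathcal C$.

If $\mathbf a$ is in $A_r$, then (c), applied to tuples $\mathbf b$ whose nodes have larger modulus than those of $\mathbf a$, gives $N(X_{\phi_{\mathbf a}})\le N_r(X)$. Using (a) and then letting $r\uparrow1$, we find that $N(X_p)\le N(X)$ for every zero-free Schur function $p$.

Each of the Schur functions $(1\pm s)/2$ is zero-free or identically zero. The first inequality now follows from

$$X+X_s=2X_{(1+s)/2}+2X_{(1-s)/2}.$$

The second follows from the first and the polarization identity

$$T_\sigma^*XT_s=\sum_{\omega^4=1}\bar\omega\,\big(X+X_{(\sigma+\omega s)/2}\big). \qquad\square$$

**Lemma 4.4** *If $X=f\otimes f-g\otimes g\neq0$, then $N(X)>\|X\|_1/700$.*

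**Proof** The form $\langle Xh,h\rangle$ is non-positive on $f^\perp$ and non-negative on $g^\perp$. So $X$ has at most one positive and at most one negative eigenvalue, counted with multiplicity. By the spectral theorem we may replace $f,g$ by an orthogonal pair without changing $X$. After multiplying $X$ by a non-zero real number, we may assume that

$$\langle f,g\rangle=0,\qquad\|g\|\le\|f\|=1.$$

Then $\|X\|_1\le2$ and $\operatorname{tr}X\ge0$. We suppose that $\varepsilon=N(X)\le1/350$ and derive a contradiction. By (4.2) and Lemma 4.3, every Schur function $s$ satisfies

$$\|T_s^*f\|^2-\|T_s^*g\|^2=\operatorname{tr}X_s\le\operatorname{tr}(X+X_s)\le4\varepsilon. \tag{4.3}$$

*Step 1: an extremal Schur function.* By Montel's theorem and (a), the functional

$$J(s)=\tfrac76\|T_s^*f\|^2-\|T_s^*g\|^2$$

attains its maximum over the Schur functions. Let $s$ be a maximizer, and put $F=T_s^*f$ and $G=T_s^*g$. By (4.3), $\frac16\le J(1)\le J(s)\le\frac16\|F\|^2+4\varepsilon$. Using (4.3) again, we get

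$$\|F\|^2\ge1-24\varepsilon,\qquad\|G\|^2\ge1-28\varepsilon. \tag{4.4}$$

The Cauchy–Schwarz inequality for the positive operator $I-T_sT_s^*$ gives

$$|\langle F,G\rangle|=|\langle(I-T_sT_s^*)f,g\rangle|\le(1-\|F\|^2)^{1/2}(\|g\|^2-\|G\|^2)^{1/2}\le28\varepsilon. \tag{4.5}$$

For every $a\in\mathbb D$, maximality and (b) give

$$0\le J(s)-J(s\phi_a)=(1-|a|^2)\big(\tfrac76|F(a)|^2-|G(a)|^2\big).$$

Since $F\not\equiv0$, the quotient $\tau=\sqrt{6/7}\;G/F$ extends to a Schur function.

*Step 2: using the quotient.* Put $H=T_\tau^*F$ and $\widetilde F=T_\tau^*G$. Then $\|\widetilde F\|\le\|G\|$ and $\langle\widetilde F,F\rangle=\langle G,\tau F\rangle=\sqrt{6/7}\,\|G\|^2$. By (4.3),

$$\|\widetilde F-F\|^2\le\|F\|^2-\|G\|^2+2\big(1-\sqrt{6/7}\big)\|G\|^2\le4\varepsilon+\tfrac16. \tag{4.6}$$

Consider the operators

$$X_s=F\otimes F-G\otimes G,\qquad Y=T_{s\tau}^*XT_s=H\otimes F-\widetilde F\otimes G .$$

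Lemma 4.3 shows that

$$N(X_s)\le5\varepsilon,\qquad N(Y)\le16\varepsilon. \tag{4.7}$$

*Step 3: choosing the TM systems.* Choose $\kappa\in\{1,-1\}$ with $\kappa\operatorname{Re}\langle H,G\rangle\ge0$, and put

$$K=H+\kappa G,\qquad Z=F\otimes G+\kappa\,G\otimes F .$$

Then $\|K\|\le2$, $|\langle K,G\rangle|\ge\|G\|^2$, and

$$K\otimes F=Y+(\widetilde F-F)\otimes G+Z .$$

For every tuple $\mathbf a$, this identity, the Cauchy–Schwarz inequality and (4.1) yield

$$\begin{aligned}|K\otimes G|_{\mathbf a}&\le|K\otimes F|_{\mathbf a}+\|K\|\,\|I_{\mathbf a}F-I_{\mathbf a}G\|_{\ell^2}\\&\le|Y|_{\mathbf a}+\|\widetilde F-F\|+|Z|_{\mathbf a}+2|X_s|_{\mathbf a}^{1/2}.\end{aligned} \tag{4.8}$$

One of $Z$ and $iZ$ is self-adjoint, and $|\operatorname{tr}Z|\le56\varepsilon$ by (4.5). Apply Lemma 4.2 to that operator, and insert the resulting tuples into (4.8). By (4.2), (4.4), (4.6) and (4.7),

$$1-28\varepsilon\le|\langle K,G\rangle|=|\operatorname{tr}(K\otimes G)|\le16\varepsilon+\sqrt{4\varepsilon+\tfrac16}+56\varepsilon+2\sqrt{5\varepsilon}.$$

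For $\varepsilon\le1/350$ this gives

$$1\le100\varepsilon+\sqrt{4\varepsilon+\tfrac16}+2\sqrt{5\varepsilon}<0.29+0.43+0.24<1,$$

which is the required contradiction. □

**Proof of Theorem 4.1** We first prove (i). For $|c|=1$, Bessel's inequality gives $\|I_{\mathbf a}f-I_{\mathbf a}g\|_{\ell^2}\le\|f-cg\|$. This is the upper bound.

Put $X=f\otimes f-g\otimes g$ and $\nu^2=\|f\|^2+\|g\|^2$. Since $X$ has at most one eigenvalue of each sign, and $d(f,g)^2=\nu^2-2|\langle f,g\rangle|$, we have

$$\|X\|_1^2=2\operatorname{tr}X^2-(\operatorname{tr}X)^2=\nu^4-4|\langle f,g\rangle|^2\ge\nu^2d(f,g)^2. \tag{4.9}$$

By Lemma 4.4 and (4.1),

$$\nu\,d(f,g)\le\|X\|_1\le700N(X)\le700\sqrt2\,\nu\,D_A(f,g).$$

As $700\sqrt2<1000$, the lower bound follows.

We now prove (ii). There is an open disc $U$, centred on $\mathbb T$, such that $A\cap U$ is a Blaschke set. Let $\beta$ be its Blaschke product. Choose $\zeta\in U\cap\mathbb T$ at which $\beta$ has a unimodular non-tangential limit. As $r\uparrow1$, the points $p=r\zeta$ and $q=r\zeta e^{i(1-r)}$ tend to $\zeta$ non-tangentially, and

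$$|\langle e_p,e_q\rangle|=\frac{1-r^2}{|1-r^2e^{i(1-r)}|}\longrightarrow\frac2{\sqrt5}.$$

It remains to show that $D_A(e_p,e_q)\to0$.

For a tuple $\mathbf a$ in $A$, put $x_j=1-|\phi_{a_j}(p)|^2$ and $y_j=1-|\phi_{a_j}(q)|^2$. By (2.1),

$$|\langle e_p,B_j\rangle|^2=x_j\prod_{l<j}(1-x_l),\qquad|\langle e_q,B_j\rangle|^2=y_j\prod_{l<j}(1-y_l).$$

Let $\xi_j$ be independent random variables, uniform on $[0,1]$. Let $M$ be the first index with $\xi_j<x_j$, and $M'$ the first with $\xi_j<y_j$, each being $\infty$ if there is none. The two displayed quantities are $\Pr(M=j)$ and $\Pr(M'=j)$. Hence

$$|e_p\otimes e_p-e_q\otimes e_q|_{\mathbf a}\le2\Pr(M\neq M')\le2\sum_j|x_j-y_j|\prod_{l<j}(1-x_l).$$

If $a_j\notin U$, then $|x_j-y_j|\le\eta(r)x_j$, where

$$\eta(r)=\sup_{a\in\mathbb D\setminus U}\Big|\frac{|1-\bar ap|^2}{|1-\bar aq|^2}-1\Big|\longrightarrow0 .$$

These nodes contribute at most $\eta(r)$ to the last sum. The nodes in $U$ are distinct, so they contribute at most

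$$\sum_{a_j\in U}(x_j+y_j)\le-\log|\beta(p)\beta(q)|^2\longrightarrow0 .$$

Both bounds are independent of $\mathbf a$, and (4.1) completes the proof. □

Theorem 4.1 has a version with finitely many measurements, fixed in advance, in which the error constant does not depend on the dimension.

**Corollary 4.5** *Let $A$ satisfy (1.4), and let $V\subset H^2$ be a subspace of finite dimension $n\geq 1$. There is a family $\mathcal F$ of at most $5601^{4n}$ tuples in $A$ with the following property. Let $f\in H^2$, and let the data $y_{\mathbf a}$ satisfy $\|y_{\mathbf a}-I_{\mathbf a}f\|_{\ell^2}\le\eta$ for all $\mathbf a\in\mathcal F$. Then $\max_{\mathbf a\in\mathcal F}\|y_{\mathbf a}-I_{\mathbf a}g\|_{\ell^2}$ attains its minimum over $g\in V$, and every minimizer $f^*$ satisfies*

$$d(f,f^*)\le4000\big(\operatorname{dist}(f,V)+\eta\big).$$

**Proof** Let $\Sigma$ be the set of orthogonal pairs $(g,h)\in V^2$ with $\|g\|^2+\|h\|^2=1$. It lies in the unit sphere of a real Euclidean space of dimension $4n$. By comparison of volumes, it contains a $1/2800$-net with at most $5601^{4n}$ points.

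On $\Sigma$ the map $(g,h)\mapsto X=g\otimes g-h\otimes h$ is 2-Lipschitz for the trace norm, and $\|X\|_1=1$. For each point of the net, Lemma 4.4 provides a tuple with $|X|_{\mathbf a}\ge1/700$. Let $\mathcal F$ consist of these tuples. Then

$$\max_{\mathbf a\in\mathcal F}|X|_{\mathbf a}\ge\|X\|_1/1400$$

for all pairs in $\Sigma$. By the spectral theorem and scaling, this holds for all $g,h\in V$. Now (4.1) and (4.9) give

$$d(g,h)\le1980\max_{\mathbf a\in\mathcal F}\|I_{\mathbf a}g-I_{\mathbf a}h\|_{\ell^2},\qquad g,h\in V. \tag{4.10}$$

Taking $h=0$ shows that the continuous function being minimized is coercive, so a minimizer exists.

Let $f_V$ be the orthogonal projection of $f$ onto $V$, and put $\rho=\|f-f_V\|$. The residual of $f_V$ is at most $\rho+\eta$, and hence so is that of $f^*$. By (4.10), $d(f,f^*)\le\rho+3960(\rho+\eta)$. □

The constants are not optimized, and we make no claim that this minimization can be carried out efficiently.

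**Remark 4.6** If $f(a)=g(a)\neq0$, as in [16], the unimodular constant can be removed. Indeed, if $\|f-cg\|=d(f,g)$, then $|1-c|\,|\langle f,e_a\rangle|\le d(f,g)$. Under (1.4) it follows that

$$\|f-g\|\le1000\Big(1+\frac{\|f\|}{|\langle f,e_a\rangle|}\Big)D_A(f,g).$$

**Remark 4.7** The supremum defining $D_A$ cannot be restricted to finitely many TM systems, even infinite ones. If the lower bound survived, their union would be a frame giving stable phase retrieval, contrary to [1, 3].

Nor can it be restricted to tuples of length at most $k$. For $B=B_{a_1\cdots a_j}$ with $j\le k$,

$$|\langle w^n,B\rangle|\le\min\big\{\|e_{a_j}\|_{L^1(\mathbb T)},\ n^{-1}\|B'\|_{L^1(\mathbb T)}\big\}.$$

The first quantity tends to zero as $|a_j|\to1$. Since $\|\phi_a'\|_{L^1(\mathbb T)}=1$, we have $\|B'\|_{L^1(\mathbb T)}\le k\|e_{a_j}\|_\infty+\|e_{a_j}'\|_\infty$, which is bounded when $a_j$ stays in a compact set. So the intensities of $w^n$ of order at most $k$ tend to zero uniformly, while $d(w^n,0)=1$.

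## 5 Examples

**Example 5.1** Let $E=\{1-1/n:n\ge2\}$, a non-Blaschke subset of a geodesic. By Theorem 3.1, the intensities of all orders on $E$ do not give phase retrieval in $H^2$. After the single node $i/2$ is added, the intensities of order at most three do, while those of order at most two still do not.

**Example 5.2** Let $A=E\cup iE$. The 1-intensities do not suffice, because $1+iw^2$ and $1-iw^2$ have the same modulus on $A$. Every geodesic meets at least one of $E$ and $iE$ in at most one point, so the intensities of order at most two suffice. Condition (1.4) fails at $\zeta=-1$. Recovery is therefore not uniformly stable, even when all orders are used.

**Example 5.3** Let

$$A=\big\{(1-2^{-m})e^{2\pi ij/2^m}:\ m\ge1,\ 0\le j<2^m\big\}.$$

This set is separated in the hyperbolic metric. For given $\zeta$ and $\delta$, every sufficiently large $m$ contributes at least a fixed positive amount to the sum in (1.4). Hence the countably many finite TM systems with nodes in $A$ satisfy the two-sided estimate (1.3) on all of $H^2$.

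## References

[1] Alaifari R, Grohs P. Phase retrieval in the general setting of continuous frames for Banach spaces. SIAM Journal on Mathematical Analysis, 2017, **49**(3): 1895–1911

[2] Bargmann V. Note on Wigner's theorem on symmetry operations. Journal of Mathematical Physics, 1964, **5**: 862–868

[3] Cahill J, Casazza P G, Daubechies I. Phase retrieval in infinite-dimensional Hilbert spaces. Transactions of the American Mathematical Society, Series B, 2016, **3**: 63–76

[4] Calderbank R, Daubechies I, Freeman D, Freeman N. Stable phase retrieval for infinite dimensional subspaces of $L_2(\mathbb R)$. arXiv:2203.03135

[5] Chalendar I, Partington J R. Phase retrieval on circles and lines. arXiv:2403.16255

[6] Cohen S M. Local and global statistical distances are equivalent on pure states. arXiv:0906.2000

[7] Fillmore P A. On similarity and the diagonal of a matrix. American Mathematical Monthly, 1969, **76**: 167–169

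[8] Freeman D, Oikhberg T, Pineau B, Taylor M A. Stable phase retrieval in function spaces. arXiv:2210.05114

[9] Garnett J. Bounded Analytic Functions. New York: Springer, 2007

[10] Jaming P, Kellay K, Perez R III. Phase retrieval for wide band signals. Journal of Fourier Analysis and Applications, 2020, **26**(4): Paper 54

[11] Li Y F, Zhou C. Phase retrieval of finite Blaschke projection. Mathematical Methods in the Applied Sciences, 2020, **43**(15): 9090–9101

[12] Matthews W, Wehner S, Winter A. Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding. Communications in Mathematical Physics, 2009, **291**: 813–843

[13] Needell D, Plan Y, Szczepanski T, Yılmaz Ö. Stable phase retrieval from operator measurements. arXiv:2611.27085

[14] Perez R III. A note on the phase retrieval of holomorphic functions. Canadian Mathematical Bulletin, 2021, **64**(4): 779–786

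[15] Pohl V, Li N, Boche H. Phase retrieval in spaces of analytic functions on the unit disk. International Conference on Sampling Theory and Applications (SampTA). IEEE, 2017

[16] Qu W, Qian T, Deng G T, Li Y F, Zhou C X. Analytic phase retrieval based on intensity measurements. Acta Mathematica Scientia, 2021, **41B**(6): 2123–2135

[17] Walgate J, Short A J, Hardy L, Vedral V. Local distinguishability of multipartite orthogonal quantum states. Physical Review Letters, 2000, **85**: 4972–4975
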